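\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ht}{\mathbf{H}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\aPhi}{\bm{\Phi}}
\newcommand{\aPsi}{\bm{\Psi}}
\newcommand{\Del}{\bm{\Delta}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Proj}{\bm{\Pi}}
\newcommand{\ph}{\bm{\phi}}
\newcommand{\ps}{\bm{\psi}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\St}{\mathcal{O}}
\newcommand{\SD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\tT}{\intercal}
\DeclareMathOperator{\tr}{tr}

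\newtheorem{lemm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmq}{Remark}

\begin{document}

\title{One Transform for All Ranks: The Price of Joint-Diagonalization in Transform-Learning NMF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transform-learning nonnegative matrix factorization (TL-NMF) fits an orthogonal transform together with a factorization of rank $K$, so the transform it returns depends on $K$. We ask whether one transform can serve all ranks, on arbitrary data. We prove that joint-diagonalization (JD) brings the residual at every rank within a factor $\min\{M,12\sqrt{\kappa}+24\}$ of the TL-NMF optimum, where $M$ is the frame length and $\kappa$ the largest condition number of the regularized frame covariances. In the worst case, no other transform does substantially better: some data force a factor arbitrarily close to $M-1$, and other data a factor of order $\sqrt{\kappa}$. When the covariances commute, JD loses nothing, even if the rank is underestimated.
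\end{abstract}

\begin{IEEEkeywords}
Transform learning, Nonnegative matrix factorization, Joint-diagonalization, Approximation ratio, Stein's loss.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{et} $\Y^{(1)},\dots,\Y^{(S)}\in\R^{M\times N}$ be arbitrary matrices, with $M\ge2$. One may think of $S$ realizations of a signal, each cut into $N$ frames of length $M$. Given $\epsilon_0>0$, the regularized covariance of frame $n$ is
\begin{equation}\label{eq:An}
\A_n=\Sig_{n,S}+\epsilon_0\Id,\qquad
\Sig_{n,S}=\frac1S\sum_{s=1}^S\y_n^{(s)}\y_n^{(s)\tT}.
\end{equation}
Transform-learning NMF (TL-NMF) \cite{Fagot,ZSF20,ZSF22} looks for an orthogonal transform $\aPhi\in\St(M)$ in which the spectrogram is close to a nonnegative product $\W\Ht$ with inner dimension $K$. In its likelihood form \cite{ZSF20,ZSF22}, it minimizes
\begin{multline}\label{eq:CS}
C_S(\aPhi,\W,\Ht)=\sum_{m,n}\bigg(\frac{[\aPhi\A_n\aPhi^\tT]_{mm}}{[\W\Ht]_{mn}+\epsilon_0}\\
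+\log([\W\Ht]_{mn}+\epsilon_0)\bigg).
\end{multline}

Zhang, Soubies and F\'evotte \cite{ZSF22} split this objective as $C_S=L_S+I_S$. The term $L_S(\aPhi)$ is the joint-diagonalization (JD) criterion of \cite{Flury,PhamCardoso}, and $I_S(\aPhi,\W,\Ht)$ is the cost of Itakura-Saito (IS) NMF \cite{FBD}. They proposed JD+NMF, which minimizes $L_S$ first and then $I_S$ with the transform frozen. They proved that it approaches TL-NMF as $S\to\infty$, assuming that some orthogonal transform decorrelates every frame and that $K$ is at least the nonnegative rank $\bar K$ of the resulting variances. They set the case $K<\bar K$ aside, and observed numerically that JD+NMF can be clearly worse when $S=1$.

Our starting point is that the JD step never sees $K$. Its output can be computed once and reused while the rank is tuned, much as one singular value decomposition gives the best unconstrained approximations of all ranks. This leads to two questions that involve no statistical model.
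\begin{itemize}
\item On arbitrary data, how far from optimal can the JD transform be at its worst rank?
\item Could some other transform, also chosen without knowing $K$, offer a better guarantee?
\end{itemize}
We are not aware of earlier work on either question. Asking for one solution that is good for all model sizes is familiar in clustering \cite{Mettu}.

\paragraph*{Contributions and Outline}
In Section~\ref{sec:prelim}, we write $C_S$, up to a constant, as a nonnegative residual, and we introduce a randomized way of moving a dictionary between transforms. Section~\ref{sec:upper} answers the first question. JD+NMF is optimal at every rank when the $\A_n$ commute (Theorem~\ref{thm:commute}), so that the asymptotic agreement of the two objective values extends to $K<\bar K$ (Corollary~\ref{cor:model}). On any data, it loses at most a factor $M$ (Theorem~\ref{thm:dim}) and at most a factor $12\sqrt\kappa+24$, where $\kappa$ is the largest condition number of the $\A_n$ (Theorem~\ref{thm:kappa}). Section~\ref{sec:lower} answers the second question. No transform can improve the first factor by more than one, or the second by more than a multiplicative constant (Theorems~\ref{thm:lowdim} and~\ref{thm:lowkappa}). Section~\ref{sec:conc} discusses the scope of these results.

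\paragraph*{Notations}
The rows of $\aPhi,\aPsi\in\St(M)$, written as column vectors, are $\ph_m$ and $\ps_i$. The $n$-th column of $\Ht$ is $\h_n$, and the columns of $\W$ are called patterns. We write $\e_i$ for the canonical basis vectors, $\Proj_X$ for the projection on a set $X$ of coordinates, and $\preceq$ for the positive semidefinite order. The positive part $(\cdot)_+$ acts on a symmetric matrix through its eigenvalues.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Basic Identities}

Let $f(x)=x-\log x-1$. This function is convex, decreases on $(0,1]$, increases on $[1,\infty)$, and satisfies
\begin{equation}\label{eq:fbounds}
f(x)\ge\tfrac12(x-2)_+,\qquad f(x)\ge-\log x-1 .
\end{equation}
Stein's loss between positive definite matrices is
\begin{equation}
\SD(\A|\B)=\tr(\A\B^{-1})-\log\det(\A\B^{-1})-M .
\end{equation}
It equals $\sum_jf(\mu_j)$, where the $\mu_j$ are the eigenvalues of $\B^{-1/2}\A\B^{-1/2}$.

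Factors range over $\R_+^{M\times K}\times\R_+^{K\times N}$. Normalizing the patterns, as in \cite{ZSF22}, does not change the set of products $\W\Ht$. For a transform $\aPsi$, put $\alpha_{in}=\ps_i^\tT\A_n\ps_i$ and $\Del_n=\sum_i\alpha_{in}\ps_i\ps_i^\tT$, and define
\begin{align}
J_n(\aPsi)&=\SD(\A_n|\Del_n)=\sum_i\log\alpha_{in}-\log\det\A_n,\\
I_S(\aPsi,\W,\Ht)&=\sum_{i,n}f\left(\frac{\alpha_{in}}{[\W\Ht]_{in}+\epsilon_0}\right).
\end{align}
With $c_0=\sum_n(M+\log\det\A_n)$, the JD residual $J=\sum_nJ_n$ is $L_S-c_0$. Expanding both sides shows that, for all $u_i>0$,
\begin{equation}\label{eq:pyth}
\SD\Big(\A_n\,\Big|\sum_iu_i\ps_i\ps_i^\tT\Big)=J_n(\aPsi)+\sum_if(\alpha_{in}/u_i).
\end{equation}
Hence $C_S-c_0=J+I_S$ is the total Stein loss of the fitted covariances. The constant $c_0$ is the value reached by the same likelihood with unconstrained covariances, so $C_S-c_0$ vanishes exactly when the fit is perfect.

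The \emph{rank-$K$ residual} of a transform is
\begin{equation}
R_K(\aPsi)=J(\aPsi)+O_K(\aPsi),
\end{equation}
where $O_K(\aPsi)=\min_{\W,\Ht}I_S(\aPsi,\W,\Ht)$. TL-NMF attains $R_K^*=\min_{\aPsi}R_K(\aPsi)$. JD+NMF attains $R_K(\aPhi^\bullet)$, where $\aPhi^\bullet$ is any minimizer of $J$. All these minima exist \cite[Theorem~1 and Lemma~3]{ZSF22}. Since $O_K=0$ for $K\ge M$,
\begin{equation}\label{eq:JleR}
J^*:=J(\aPhi^\bullet)=R_M^*\le R_K^*\qquad\text{for all }K.
\end{equation}
Moreover, $J^*=0$ if and only if the $\A_n$ commute. Our two questions concern the worst-rank ratio
\begin{equation}
\rho(\aPsi)=\max_{1\le K\le M}\frac{R_K(\aPsi)}{R_K^*},
\end{equation}
with $0/0=1$ and $x/0=\infty$ for $x>0$.

\subsection{From One Transform to Another}\label{sec:transfer}

Fix $K$, a TL-NMF solution $(\aPhi,\W,\Ht)$, and any transform $\aPsi$. Put
\begin{equation}
b_{mn}=[\W\Ht]_{mn}+\epsilon_0,\qquad \B_n=\sum_mb_{mn}\ph_m\ph_m^\tT,
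\end{equation}
and $T_n=\SD(\A_n|\B_n)$, so that $\sum_nT_n=R_K^*$. To bound $O_K(\aPsi)$, we build a dictionary for $\aPsi$ out of $\W$. The link between the two transforms is the doubly stochastic matrix $\Pm$ with entries $P_{im}=(\ps_i^\tT\ph_m)^2$.

Let $q\ge1$ be an integer. For each $i$, draw $q$ independent indices from the distribution $(P_{im})_m$, and let row $i$ of $\W^{(q)}$ be the average of the corresponding rows of $\W$. The matrix $\W^{(q)}$ is nonnegative and has $K$ columns. The entry $u_{in}=[\W^{(q)}\Ht]_{in}+\epsilon_0$ is the mean of $q$ independent copies of a variable $\beta_{in}$ that takes the value $b_{mn}$ with probability $P_{im}$. Therefore
\begin{equation}\label{eq:transfer}
O_K(\aPsi)\le\sum_n\sum_i\E f(\alpha_{in}/u_{in}),
\end{equation}
and the right-hand side can be studied one frame at a time. For any function $\chi$,
\begin{equation}\label{eq:spectral}
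\E\chi(\beta_{in})=\ps_i^\tT\chi(\B_n)\ps_i .
\end{equation}

The next lemma says that $\beta_{in}$ is close to $\alpha_{in}$ on a logarithmic scale. Closeness is measured by
\begin{equation}
g(x)=\log\frac{(1+x)^2}{4x}=g(1/x).
\end{equation}

\begin{lemm}\label{lem:GT}
For every frame $n$,
\begin{equation}
\sum_i\E g(\beta_{in}/\alpha_{in})\le T_n+J_n(\aPsi).
\end{equation}
\end{lemm}
\begin{proof}
See Appendix~\ref{app:GT}.
\end{proof}

\begin{rmq}
The limit $q=\infty$ is the deterministic map $\W\mapsto\Pm\W$, which \cite{ZSF20,ZSF22} use to show that an exact factorization survives any change of transform. The case $q=1$ exploits linearity in $\Pm$, as Hoffman and Wielandt did \cite{HW}. Replacing a convex combination by an average of $q$ samples is Maurey's method \cite{Pisier}. The function $g/2$ is the scalar S-divergence \cite{Sra}, and comparing two matrices through their squared eigenvector overlaps is also the device of Nussbaum and Szko{\l}a \cite{NS}. The dimension-free bound below comes from an intermediate value of $q$.
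\end{rmq}

\section{Guarantees for JD+NMF}\label{sec:upper}

\subsection{When Is Nothing Lost?}

\begin{thm}\label{thm:commute}
If $J(\aPsi)\le1/8$, then for every $K$
\begin{equation}\label{eq:commute}
R_K(\aPsi)-R_K^*\le6\sqrt{J(\aPsi)}\,(MN+R_K^*).
\end{equation}
In particular, if the $\A_n$ commute, every JD+NMF solution is a TL-NMF solution, whatever the rank.
\end{thm}
\begin{proof}
See Appendix~\ref{app:commute}.
\end{proof}

The two cases of equivalence given in \cite{ZSF22} both rest on $O_K$ being identically zero. Theorem~\ref{thm:commute} needs no exact factorization.

\begin{cor}\label{cor:model}
Let the $\Y^{(s)}$ be i.i.d., with finite second moments and commuting matrices $\E(\y_n\y_n^\tT)$. For every $K\ge1$, the values of $C_S$ attained by JD+NMF and TL-NMF differ by a quantity that tends to zero almost surely as $S\to\infty$.
\end{cor}
\begin{proof}
Let $\bar\aPhi$ diagonalize these matrices. By the law of large numbers, $J^*\le J(\bar\aPhi)\to0$, while $R_K^*\le\sum_n\SD(\A_n|\epsilon_0\Id)$ stays bounded. Apply \eqref{eq:commute}.
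\end{proof}

\subsection{A Bound in Terms of the Frame Length}

\begin{thm}\label{thm:dim}
For all data, all $K$ and all $\aPsi\in\St(M)$,
\begin{equation}\label{eq:dim}
O_K(\aPsi)\le(M-1)R_K^*.
\end{equation}
Consequently, $\rho(\aPhi^\bullet)\le M$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

Proposition~2 of \cite{ZSF22} bounds $O_K(\aPhi^\bullet)$ under their model and for $K\ge\bar K$. Inequality \eqref{eq:dim} requires neither assumption, and we shall see that its constant is optimal for $M\ge3$.

\begin{rmq}
With the squared Frobenius norm in place of $\SD$, the factor would be at most $2$. Indeed, keeping the diagonal of a matrix is then an orthogonal projection, so the dictionary $\Pm\W$ gives $O_K\le R_K^*$. This is the usual argument for projecting before clustering \cite{Drineas}. It fails here because keeping the diagonals of two matrices can increase their Stein loss by a factor close to $M$.
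\end{rmq}

\subsection{Dimension-Free Bounds}

Lemma~\ref{lem:GT} already shows that the JD spectrogram has a good factorization on a logarithmic scale.

\begin{prop}\label{prop:dB}
For all data and all $K$, the spectrogram $(\alpha_{in})$ of $\aPhi^\bullet$ has nonnegative factors $(\W',\Ht')$ with inner dimension $K$ such that
\begin{equation}
\sum_{i,n}g\left(\frac{\alpha_{in}}{[\W'\Ht']_{in}+\epsilon_0}\right)\le2R_K^*.
\end{equation}
\end{prop}
\begin{proof}
By Lemma~\ref{lem:GT} and \eqref{eq:JleR}, the bound holds in expectation for $(\W^{(1)},\Ht)$, hence for some draw.
\end{proof}

Since $g(e^t)=2\log\cosh(t/2)$, this is a Huber-type loss on the error in decibels. The IS divergence is comparable to it, except when the fit lies far below the data, where $f$ grows linearly. Controlling those entries gives our main result.

\begin{thm}\label{thm:kappa}
Suppose that every $\A_n$ has condition number at most $\kappa$. For all $K$ and all $\aPsi\in\St(M)$,
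\begin{equation}\label{eq:kappa}
R_K(\aPsi)\le(8\sqrt\kappa+12)R_K^*+(4\sqrt\kappa+12)J(\aPsi).
\end{equation}
Consequently, $\rho(\aPhi^\bullet)\le12\sqrt\kappa+24$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:kappa}.
\end{proof}

The square root comes from a trade-off in $\W^{(q)}$. A variance that TL-NMF overestimates contaminates about $q$ rows. Conversely, a row is likely to miss a direction on which it has weight below $1/q$, and may then be underestimated by a factor $\kappa/q$. The proof turns this into a factor of order $q+\kappa/q$.

\begin{rmq}
Inequalities \eqref{eq:dim} and \eqref{eq:kappa} also apply to approximate minimizers of $J$. Moreover, the factors $M$ and $12\sqrt\kappa+24$ hold at rank $K$ as soon as $J(\aPsi)\le R_K^*$. This covers any transform learned by TL-NMF with a rank larger than $K$.
\end{rmq}

\section{Can Another Transform Do Better?}\label{sec:lower}

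A transform that is good at all ranks must be good at rank $M$, that is, it must nearly minimize $J$. We now exhibit data on which all such transforms fail at a smaller rank. The $\A_n$ do not commute in these examples, so all residuals are positive.

\begin{thm}\label{thm:lowdim}
Let $1\le K<M$. Put $d=M-1$ if $K=1$ and $d=M-2$ otherwise, and assume $d\ge2$. For all $\tau\ge1$ and $\delta>0$, there are data such that, for all $\aPsi\in\St(M)$,
\begin{equation}
J(\aPsi)\le\tau J^*\ \Longrightarrow\ O_K(\aPsi)\ge(d-\delta)R_K^*.
\end{equation}
One can take $S=1$ if $K=1$, and $S=M$ otherwise.
\end{thm}
\begin{proof}
See Appendix~\ref{app:lowdim}.
\end{proof}

The worst case thus hardly improves with the rank. JD+NMF is exact for $K=M$, yet it can lose a factor arbitrarily close to $M-2$ for $K=M-1$.

\begin{thm}\label{thm:lowkappa}
There is a constant $\kappa_0$ with the following property. For every $\kappa\ge\kappa_0$, there are data whose matrices $\A_n$ all have condition number $\kappa$ and such that, for all $\aPsi\in\St(M)$,
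\begin{equation}
J(\aPsi)\le\sqrt\kappa\,J^*\ \Longrightarrow\ O_2(\aPsi)\ge\frac{\sqrt\kappa}{104}\,R_2^*.
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:lowkappa}.
\end{proof}

Both examples contain a direction $\bxi$ that is active in some frames and silent in others, although these frames must share a pattern. TL-NMF makes $\bxi$ a row of its transform and pays for one wrong entry in each silent frame. Further frames, which cost TL-NMF little, force any good joint-diagonalizer to spread $\bxi$ over many rows. The error is then paid on each of them.

\begin{cor}\label{cor:minimax}
For $M\ge3$, with suprema over all data of frame length $M$,
\begin{equation}
M-1\le\sup\,\min_{\aPsi}\rho(\aPsi)\le\sup\rho(\aPhi^\bullet)\le M .
\end{equation}
For $\kappa\ge\kappa_0$, with suprema over all data with condition numbers at most $\kappa$,
\begin{equation}
\frac{\sqrt\kappa}{104}\le\sup\,\min_{\aPsi}\rho(\aPsi)\le\sup\rho(\aPhi^\bullet)\le12\sqrt\kappa+24 .
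\end{equation}
\end{cor}
\begin{proof}
The upper bounds are Theorems~\ref{thm:dim} and~\ref{thm:kappa}. For the lower bounds, note that $\rho(\aPsi)\ge J(\aPsi)/J^*$. Then apply Theorem~\ref{thm:lowdim} with $K=1$ and $\tau=M$, and Theorem~\ref{thm:lowkappa}.
\end{proof}

\section{Discussion and Concluding Remarks}\label{sec:conc}

The price of choosing the transform before the rank is $M$, up to an additive one, in terms of the frame length. It is of order $\sqrt\kappa$ in terms of the conditioning. JD achieves both values, so its worst-case loss is shared by every first step that ignores the rank. A wrong rank alone causes no loss (Theorem~\ref{thm:commute}). Large ratios need covariances that do not commute, and they rely on the heavy IS penalty for underestimation (Proposition~\ref{prop:dB}).

These results compare residuals at global minimizers. They do not measure the distance between transforms. The guarantees are informative when $R_K^*$ is small, which typically fails when $S\ll M$ and $\epsilon_0$ lies far below the noise level. Our examples are also extreme: the first uses very large condition numbers, and the second a very large dimension. We have therefore shown that each bound is sharp in its own parameter, but not that their minimum is sharp for every pair $(M,\kappa)$. That joint dependence remains open, as does the exact constant between $M-1$ and $M$.

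\appendices

\section{Proof of Lemma~\ref{lem:GT}}\label{app:GT}

In Appendices~\ref{app:GT}--\ref{app:kappa}, we use the setting of Section~\ref{sec:transfer} and fix a frame. We drop its index, except in $T_n$ and $J_n=J_n(\aPsi)$.

Define $\G$ by $\G^{-1}=(\B^{-1}+\Del^{-1})/2$. Expanding the three Stein losses and using $\SD\ge0$, we get
\begin{align}
T_n+J_n&=2\SD(\A|\G)-2\log\det\G+\log\det(\B\Del)\notag\\
&\ge2\log\det\frac{\B+\Del}{2}-\log\det(\B\Del).\label{eq:bhat}
\end{align}
The Golden-Thompson inequality \cite[Section~IX.3]{Bhatia} states that $\tr e^{\mathbf{X}+\mathbf{X}'}\le\tr(e^{\mathbf{X}}e^{\mathbf{X}'})$ for symmetric $\mathbf{X},\mathbf{X}'$. Thus, for $t>0$,
\begin{equation}
\tr e^{-t(\B+\Del)}\le\sum_{i,m}P_{im}e^{-t(\alpha_i+b_m)}.
\end{equation}
Since $\log x=\int_0^\infty(e^{-t}-e^{-tx})\,dt/t$ and $\sum_{i,m}P_{im}=M$, it follows that
\begin{equation}
\log\det(\B+\Del)\ge\sum_{i,m}P_{im}\log(\alpha_i+b_m).
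\end{equation}
As $\Pm$ is doubly stochastic, $\log\det(\B\Del)=\sum_{i,m}P_{im}\log(\alpha_ib_m)$. Substituting into \eqref{eq:bhat} gives $T_n+J_n\ge\sum_{i,m}P_{im}\,g(b_m/\alpha_i)$.

\section{Proof of Theorem~\ref{thm:commute}}\label{app:commute}

Take $q=1$. By \eqref{eq:spectral}, $\sum_i\E f(\alpha_i/\beta_i)=\SD(\Del|\B)$. Furthermore,
\begin{equation}\label{eq:q1}
J_n+\SD(\Del|\B)=T_n+\tr\big((\Del-\A)\B^{-1}\big).
\end{equation}
Every eigenvalue $r$ of $\Del^{-1/2}\A\Del^{-1/2}$ satisfies $f(r)\le J_n$. Since $f(r)\ge(1-r)^2/2$ for $r\le1$, we have $r\ge1-\sqrt{2J_n}\ge1/2$. Hence $\Del-\A\preceq2\sqrt{2J_n}\,\A$. By \eqref{eq:fbounds}, $\tr(\A\B^{-1})\le2M+2T_n$. The last term of \eqref{eq:q1} is therefore at most $6\sqrt{J(\aPsi)}(M+T_n)$. Summing over frames and using \eqref{eq:transfer} proves \eqref{eq:commute}. If the $\A_n$ commute, then $J(\aPhi^\bullet)=0$ and $R_K(\aPhi^\bullet)=R_K^*$.

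\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We use the dictionary $\Pm\W$ and the activation $t\h$, where $t\ge0$ may depend on the frame. Let
\begin{equation}
r_i(t)=\frac{\alpha_i}{t[\Pm\W\h]_i+\epsilon_0}.
\end{equation}
It suffices to find $t$ with $\sum_if(r_i(t))\le(M-1)T_n$.

The number $r_i=r_i(1)=\ps_i^\tT\A\ps_i/\ps_i^\tT\B\ps_i$ lies between the extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$ of $\B^{-1/2}\A\B^{-1/2}$. Hence $f(r_i)\le T_n$ for each $i$. If some $r_i$ equals $1$, take $t=1$. Otherwise, one of the following cases occurs.
\begin{itemize}
\item $r_i<1<r_j$ for some $i,j$. Then $f(r_i)+f(r_j)\le f(\mu_{\min})+f(\mu_{\max})\le T_n$, and $t=1$ works.
\item All $r_i<1$. Since $r_i(0)\ge1$, we can decrease $t$ from $1$ until the largest ratio reaches $1$. No term $f(r_i(t))$ increases, and one of them vanishes.
\item All $r_i>1$ and $\W\h\ne\mathbf0$. We increase $t$ until the smallest ratio reaches $1$, with the same conclusion.
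\item $\W\h=\mathbf0$. Then $\B=\epsilon_0\Id$, and \eqref{eq:pyth} gives $\sum_if(r_i)\le T_n$.
\end{itemize}
This proves \eqref{eq:dim}. Adding \eqref{eq:JleR} gives $\rho(\aPhi^\bullet)\le M$.

\section{Proof of Theorem~\ref{thm:kappa}}\label{app:kappa}

\subsection{Preliminaries}

Dividing $\A$ and $\B$ by the smallest eigenvalue of $\A$ changes neither $T_n$, nor $J_n$, nor the ratios $\alpha_i/u_i$. We may thus assume $\Id\preceq\A\preceq\kappa\Id$. Put $\tilde\A=\B^{-1/2}\A\B^{-1/2}$. Then $\B^{-1}\preceq\tilde\A$, so monotonicity of eigenvalues and \eqref{eq:fbounds} give
\begin{equation}\label{eq:pospart}
\tr(\B^{-1}-2\Id)_+\le\tr(\tilde\A-2\Id)_+\le2T_n .
\end{equation}

Let $\beta_i^{(1)},\dots,\beta_i^{(q)}$ be the samples of row $i$, and let $U_i=qu_i$ be their sum. Put $g_+(x)=g(\max\{x,1\})$, $g_-(x)=g(\min\{x,1\})$ and
\begin{equation}
\Gamma_\pm=\sum_i\E g_\pm(\beta_i/\alpha_i).
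\end{equation}
Lemma~\ref{lem:GT} reads $\Gamma_++\Gamma_-\le T_n+J_n$.

The function $g_+$ is nonnegative and nondecreasing, so $g_+(u_i/\alpha_i)\le\sum_jg_+(\beta_i^{(j)}/\alpha_i)$. The function $g_-$ is convex, because $g''>0$ on $(0,1]$ and $g'(1)=0$. Hence
\begin{equation}\label{eq:gpm}
\sum_i\E g_+\Big(\frac{u_i}{\alpha_i}\Big)\le q\Gamma_+,\qquad
\sum_i\E g_-\Big(\frac{u_i}{\alpha_i}\Big)\le\Gamma_- .
\end{equation}
From $f'(x)=(1+x)g'(x)$, we get $f\le2g$ on $(0,1]$ and $f\le10g$ on $[1,9]$. Also, $f(x)\le x$ for $x\ge1$. With the random set $\cI=\{i:\alpha_i>9u_i\}$, this yields
\begin{equation}\label{eq:split}
\sum_i\E f\Big(\frac{\alpha_i}{u_i}\Big)\le2q\Gamma_++10\Gamma_-+\E\sum_{i\in\cI}\frac{\alpha_i}{u_i}.
\end{equation}
Since $g(1/9)=\log(25/9)>1$,
\begin{equation}\label{eq:card}
\mathbf 1_{i\in\cI}\le g_-(u_i/\alpha_i),\qquad\E|\cI|\le\Gamma_- .
\end{equation}

To bound the last term of \eqref{eq:split}, write $\ps_i=\x_i+\x_i'$ with
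\begin{equation}
\x_i=U_i(\B+U_i\Id)^{-1}\ps_i,\quad
\x_i'=\B(\B+U_i\Id)^{-1}\ps_i .
\end{equation}
This is a smooth splitting of $\ps_i$ according to whether the fitted variance is below or above $U_i$. We have
\begin{equation}\label{eq:twoparts}
\alpha_i\le2\x_i^\tT\A\x_i+2\kappa\|\x_i'\|^2 .
\end{equation}

\subsection{The Low-Variance Part}

Let $\z_i=U_i^{-1/2}\B^{1/2}\x_i$ and $\mathbf Z=\sum_{i\in\cI}\z_i\z_i^\tT$, so that
\begin{equation}
\sum_{i\in\cI}\frac{\x_i^\tT\A\x_i}{u_i}=q\tr(\tilde\A\mathbf Z).
\end{equation}
We claim that $\mathbf Z\preceq\Id/4$ for every draw. This is a form of the matrix arithmetic-geometric mean inequality \cite{BD}, and it has a short proof. For $\y\in\R^M$,
\begin{equation}
\y^\tT\z_i=\int_0^\infty\sqrt{U_i}\,e^{-tU_i}\;\y^\tT\B^{1/2}e^{-t\B}\ps_i\,dt .
\end{equation}
Applying the Cauchy-Schwarz inequality and summing over the orthonormal basis $(\ps_i)$ gives
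\begin{equation}
\sum_{i=1}^M(\y^\tT\z_i)^2\le\frac12\int_0^\infty\y^\tT\B e^{-2t\B}\y\,dt=\frac{\|\y\|^2}{4},
\end{equation}
as claimed. As $\mathbf Z$ has rank at most $|\cI|$, we also have $\tr\mathbf Z\le|\cI|/4$. Now $\tilde\A\preceq2\Id+(\tilde\A-2\Id)_+$, so \eqref{eq:pospart} gives $\tr(\tilde\A\mathbf Z)\le(|\cI|+T_n)/2$. By \eqref{eq:card},
\begin{equation}\label{eq:low}
\E\sum_{i\in\cI}\frac{2\x_i^\tT\A\x_i}{u_i}\le q(\Gamma_-+T_n).
\end{equation}

\subsection{The High-Variance Part}

Let $\beta_i^{(0)}$ be one more independent copy of $\beta_i$. By \eqref{eq:spectral}, $\|\x_i'\|^2$ is the conditional mean, given $U_i$, of the square of $\beta_i^{(0)}/(\beta_i^{(0)}+U_i)$. This ratio is at most one, so
\begin{equation}
\|\x_i'\|^2\le\E\left[\frac{\beta_i^{(0)}}{\beta_i^{(0)}+U_i}\,\middle|\,U_i\right].
\end{equation}
The function $\chi_i(x)=2g_-(x/\alpha_i)+(1/x-2)_+$ is nonnegative and convex. By \eqref{eq:card},
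\begin{equation}
\frac{\mathbf 1_{i\in\cI}}{u_i}\le\chi_i(u_i)\le\frac1q\sum_{j=1}^q\chi_i(\beta_i^{(j)}).
\end{equation}
Multiply these two bounds and take expectations. The $q$ terms are equal by symmetry. In the term $j=1$, dropping $\beta_i^{(1)}$ from the denominator makes the two factors independent. Thus
\begin{align}
\E\frac{\mathbf 1_{i\in\cI}\|\x_i'\|^2}{u_i}
&\le\E\chi_i(\beta_i^{(1)})\;\E\frac{\beta_i^{(0)}}{\beta_i^{(0)}+\sum_{j=2}^q\beta_i^{(j)}}\notag\\
&=\frac1q\,\E\chi_i(\beta_i),
\end{align}
because the denominator is a sum of $q$ i.i.d.\ variables. By \eqref{eq:spectral} and \eqref{eq:pospart}, $\sum_i\E\chi_i(\beta_i)\le2\Gamma_-+2T_n$. Therefore
\begin{equation}\label{eq:high}
\E\sum_{i\in\cI}\frac{2\kappa\|\x_i'\|^2}{u_i}\le\frac{4\kappa}{q}(\Gamma_-+T_n).
\end{equation}

\subsection{Choice of $q$}

Take $q=\lceil2\sqrt\kappa\rceil$, so that $2q\le4\sqrt\kappa+2$ and $q+4\kappa/q\le4\sqrt\kappa+1$. Combining \eqref{eq:split}, \eqref{eq:twoparts}, \eqref{eq:low} and \eqref{eq:high}, we obtain
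\begin{align}
\sum_i\E f\Big(\frac{\alpha_i}{u_i}\Big)
&\le(4\sqrt\kappa+11)(\Gamma_++\Gamma_-)+(4\sqrt\kappa+1)T_n\notag\\
&\le(8\sqrt\kappa+12)T_n+(4\sqrt\kappa+11)J_n .
\end{align}
The same $q$ serves all frames. Summing in \eqref{eq:transfer} and adding $J(\aPsi)$ proves \eqref{eq:kappa}. The bound on $\rho(\aPhi^\bullet)$ follows from \eqref{eq:JleR}.

\section{Proof of Theorem~\ref{thm:lowdim}}\label{app:lowdim}

Here and in Appendix~\ref{app:lowkappa}, we rescale so that $\epsilon_0=1$. We specify the data through their covariances, since any positive semidefinite matrix of rank at most $S$ is of the form $\Sig_{n,S}$. In the lower bounds, $(\W,\Ht)$ denotes a pair attaining $O_K(\aPsi)$, chosen so that identical frames have identical activations. For a frame of type $t$, we write $\vv^t=\W\h^t$ and $u_m^t=1+v_m^t$. We let $\alpha_m^t$ be its spectrogram in the transform $\aPsi$, and $J^t$ its JD residual.

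\subsection{The Data}

Label the coordinates by $0$, by $X=\{1,\dots,d\}$ and, if $K\ge2$, by one more symbol $\ast$. Let $\ell\to\infty$. Asymptotic notation is uniform in $\aPsi$, with constants that depend on $M$ and $\tau$. Put $\eta=\ell^{-1/8}$ and $\Lambda=e^{\ell^2}$. Let $\bxi$ be the unit vector in the direction of $\e_1+\eta(\e_2+\dots+\e_d)$. The matrices $\Sig_{n,S}$ are:
\begin{itemize}
\item[(a)] one copy of $e^\ell\e_0\e_0^\tT$;
\item[(b)] $d$ copies of $\ell^2\bxi\bxi^\tT$;
\item[(c)] for each coordinate $i$, $\lceil\ell^{1/2}\rceil$ copies of $\e_i\e_i^\tT$;
\item[(d)] for each $k=1,\dots,K-1$, $\lceil\ell^{9/8}\rceil$ copies of
\[\Lambda^2\e_\ast\e_\ast^\tT+\Lambda(\Proj_X+\e_k\e_k^\tT).\]
\end{itemize}
Note that $K-1\le d$. If $K=1$, there are no frames (d) and all the matrices have rank one. Only the frames (b) are not diagonal, so $J^*\le J(\Id)=O(\log\ell)$.

To bound $R_K^*$, choose $\aPhi=\Id+O(\eta)$ that acts only on $X$ and has $\ph_1=\bxi$. Take as patterns $\e_0+\e_1$ and the diagonals of the $K-1$ matrices (d). With the first pattern, frame (a) is fitted by $\A+e^\ell\bxi\bxi^\tT$, at a cost $\ell+O(1)$. Likewise, each frame (b) is fitted by $\A+\ell^2\e_0\e_0^\tT$, at a cost $O(\log\ell)$. Each frame (c) costs $f(2)$ with a zero activation. Each frame (d) is fitted by $\aPhi^\tT\A\aPhi$. The relative eigenvalues are then $1+O(\eta)$, so these frames cost $O(\ell^{9/8}\eta^2)=o(\ell)$ in total. Hence
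\begin{equation}\label{eq:Rupper}
R_K^*\le\ell+o(\ell).
\end{equation}

Now let $J(\aPsi)\le\tau J^*=O(\log\ell)$. By \eqref{eq:Rupper}, it suffices to prove $O_K(\aPsi)\ge d\ell-O(\log\ell)$. We may assume $O_K(\aPsi)\le d\ell$.

\subsection{The Transform Is Close to the Identity}

Fix a coordinate $i$ and put $p_m=\Psi_{mi}^2$, so that $\sum_mp_m=1$. Then
\begin{equation}
\prod_m(1+p_m)\ge2+\frac{1-\sum_mp_m^2}{2}\ge2+\frac{1-\max_mp_m}{2}.
\end{equation}
The corresponding frames (c) thus have JD residual at least $\log(1+(1-\max_mp_m)/4)$ each. It follows that $1-\max_mp_m=O(\ell^{-1/2}\log\ell)=o(\eta^2)$. After permuting rows and changing their signs, $\aPsi=\Id+o(\eta)$.

Consequently, $\alpha_0^a=(1+o(1))e^\ell$ and $\alpha_m^b\ge\ell^{7/4}/2$ for $m\in X$. Since $J^a=O(\log\ell)$ and every $\alpha_m^a\ge1$, we also have
\begin{equation}\label{eq:smallalpha}
\log\alpha_m^a=O(\log\ell)\ \ (m\in X),\qquad\log\alpha_0^b=O(\log\ell),
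\end{equation}
the second bound being immediate from $\alpha_0^b\le1+\ell^2$.

Each entry satisfies $f(\alpha/u)\le d\ell$, so \eqref{eq:fbounds} gives $\alpha/(2d\ell+2)\le u\le\alpha e^{d\ell+1}$. Hence all entries of $\vv^a$ and $\vv^b$ are at most $e^{O(\ell)}$, and
\begin{equation}\label{eq:cover}
v_0^a\ge e^{\ell-O(\log\ell)},\qquad v_m^b\ge2\ \ (m\in X).
\end{equation}
Choose a pattern $\mathbf w$, with activations $h^a$ and $h^b$, such that $w_0h^a\ge v_0^a/K$. Its entries are at most $e^{O(\ell)}w_0$.

\subsection{The Other Patterns Do Not Help}

Let $K\ge2$. We show that the other patterns contribute $o(1)$ to $v_m^b$ for $m\in X$.

Each frame (d) is repeated at least $\ell^{9/8}$ times, so its JD residual and its IS error are both $o(1)$. Its matrix $\A$ is diagonal. We have $\alpha_m\ge\Psi_{mm}^2A_{mm}=(1-o(1))A_{mm}$, while $\sum_m\log(\alpha_m/A_{mm})=o(1)$. Thus $\alpha_m$, and then $u_m$, equals $(1+o(1))A_{mm}$ for all $m$. In particular $v_0=o(1)$, so $\mathbf w$ contributes at most $e^{O(\ell)}=o(\Lambda)$ to each entry of this frame.

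Let $\tilde\W$ consist of the other $K-1$ patterns, with row $\ast$ divided by $\Lambda^2$ and the remaining rows by $\Lambda$. By the previous paragraph, its range contains vectors
\begin{equation}
\e_\ast+\e_k+\sum_{m\in X}\e_m+o(1),\qquad k=1,\dots,K-1 .
\end{equation}
Their limits are linearly independent, so they form a uniformly well-conditioned basis of this range. Every $\x$ in the range therefore satisfies
\begin{equation}
|x_0|+\Big|(d+1)x_\ast-\sum_{m\in X}x_m\Big|=o(\|\x\|_1).
\end{equation}
If $\x$ is nonnegative, this implies $\|\x\|_1\le(d+3)x_\ast$ for large $\ell$. Hence each other pattern $\mathbf w'$ has $w_m'\le(d+3)w_\ast'/\Lambda$ for $m\in X$. Their total contribution to $v_m^b$ is at most $(d+3)v_\ast^b/\Lambda=o(1)$.

\subsection{The Lower Bound}

For every $K$, \eqref{eq:cover} now gives $w_mh^b\ge1$ for $m\in X$. Therefore
\begin{equation}
u_m^au_0^b\ge(w_mh^a)(w_0h^b)=(w_0h^a)(w_mh^b)\ge e^{\ell-O(\log\ell)}.
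\end{equation}
There are $d$ frames of type (b). By \eqref{eq:fbounds} and \eqref{eq:smallalpha},
\begin{equation}
O_K(\aPsi)\ge\sum_{m\in X}\left[f\Big(\frac{\alpha_m^a}{u_m^a}\Big)+f\Big(\frac{\alpha_0^b}{u_0^b}\Big)\right]\ge d\ell-O(\log\ell).
\end{equation}

\section{Proof of Theorem~\ref{thm:lowkappa}}\label{app:lowkappa}

\subsection{The Data}

Throughout, $\kappa$ exceeds a large absolute constant. Put $d=\lceil\sqrt\kappa\rceil$, $\gamma=\kappa^{3/4}$ and $\nu=\lceil\gamma/\log\kappa\rceil$. Split the coordinates into a set $X$ of size $d$ and two sets $Z_1,Z_2$ of size $z$, where $z$ will be large in terms of $\kappa$. Let $Z=Z_1\cup Z_2$ and $\bxi=d^{-1/2}\sum_{i\in X}\e_i$. The matrices $\A_n$ are:
\begin{itemize}
\item[(a)] $d\nu$ copies of $\A^a=\Id+(\kappa-1)\Proj_Z$;
\item[(b)] one copy of $\A^b=\gamma(\Id+(\kappa-1)\bxi\bxi^\tT)$;
\item[(c)] for each $i\in X$, $\nu$ copies of
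\[\A^i=\Id+(\kappa-1)\Proj_{Z_1\cup(X\setminus\{i\})}.\]
\end{itemize}
All of them dominate $\Id$ and have condition number $\kappa$. Only $\A^b$ is not diagonal, so $J^*\le J(\Id)\le d\log\kappa$.

Choose $\aPhi$ that acts only on $X$ and has $\bxi$ as a row. Let the first pattern be the indicator of $Z$ and of that row, and the second the indicator of $Z_1\cup X$. Fit frames (a) and (b) by the first pattern, with activations $\kappa-1$ and $\gamma-1$. Fit frames (c) by the second, with activation $\kappa-1$. Each frame (a) or (c) costs $f(1/\kappa)\le\log\kappa$, and frame (b) costs $f(\kappa)+(d-1)f(\gamma)$. Hence
\begin{equation}\label{eq:R2}
R_2^*\le2d\nu\log\kappa+\kappa+d\gamma\le4d\gamma .
\end{equation}

Let $J(\aPsi)\le\sqrt\kappa J^*$. By \eqref{eq:R2}, it suffices to prove $O_2(\aPsi)\ge d^2\gamma/26$. We may assume $O_2(\aPsi)\le d^2\gamma$.

\subsection{The Direction $\bxi$ Is Spread over Many Rows}

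We have $J(\aPsi)/(d\nu)\le\kappa^{-1/4}\log^2\kappa\le1/2$. Therefore $J^a\le1$, and $J^i\le1$ for at least $d/2$ indices $i\in X$, which we call good.

Consider a frame $\Id+(\kappa-1)\Proj$, with $\Proj$ a projection, whose JD residual is at most one. This residual equals $\sum_m\theta(p_m)$, where $p_m=\|\Proj\ps_m\|^2$ and
\begin{equation}
\theta(p)=\log(1+(\kappa-1)p)-p\log\kappa .
\end{equation}
The function $\theta$ is concave and vanishes at $0$ and $1$. For large $\kappa$, $\theta(3/\kappa)>1$ and $\theta(1/2)>1$. Each row is thus either \emph{low} ($p_m<3/\kappa$) or \emph{high} ($p_m>1/2$). Concavity also gives $\theta(p)\ge2\theta(1/2)\min\{p,1-p\}$, so
\begin{equation}
\sum_m\min\{p_m,1-p_m\}<\tfrac12 .
\end{equation}
This has two consequences. First, the number of high rows equals $\sum_mp_m$, the rank of $\Proj$. Second, a unit vector in the kernel of $\Proj$ has less than half of its squared norm on the high rows.

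Let $i$ be good. The vector $\e_i$ lies in the kernels of the projections defining $\A^a$ and $\A^i$, so some row $m$ is low for both frames. This row satisfies $\Psi_{mi}^2\ge1-6/\kappa$. Different good indices therefore give different rows, and
\begin{equation}
|\ps_m^\tT\bxi|\ge\sqrt{(1-6/\kappa)/d}-\sqrt{6/\kappa}\ge\frac{1}{2\sqrt d}.
\end{equation}
We obtain a set $\mathcal G$ of at least $d/2$ rows with
\begin{equation}\label{eq:goodrows}
\alpha_m^a\le4,\qquad\alpha_m^b\ge\frac{\gamma\kappa}{4d}\qquad(m\in\mathcal G).
\end{equation}

\subsection{Frames (a) and (b) Have Nearly Proportional Fits}

Fix one good index $i$. In this subsection $\kappa$ is fixed, and $o(1)$ refers to $z\to\infty$, uniformly in $\aPsi$. The nonnegative numbers
\begin{equation}
\|\Proj_X\ps_m\|^2+\sum_{t\in\{a,b,i\}}f(\alpha_m^t/u_m^t)
\end{equation}
sum over $m$ to at most $d+d^2\gamma$. The frame $\A^i$ has at least $z$ low rows and at least $z$ high rows. We can thus pick a low row $m_0$ and a high row $m_1$ for which this number is $o(1)$. On these two rows,
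\begin{gather}
v_m^a=\kappa-1+o(1),\qquad v_m^b=\gamma-1+o(1),\\
0\le v_{m_0}^i\le3+o(1),\qquad\tfrac{\kappa-1}{2}-o(1)\le v_{m_1}^i\le\kappa .
\end{gather}
The restriction of $[\vv^a,\vv^i]$ to these rows has a bounded inverse. As $\W$ has only two columns, $\vv^a$ and $\vv^i$ span its range, and
\begin{equation}
\vv^b=\Big(\frac{\gamma-1}{\kappa-1}+o(1)\Big)\vv^a+o(1)\,\vv^i .
\end{equation}
By \eqref{eq:fbounds}, the entries of $\vv^i$ are at most $\kappa e^{d^2\gamma+1}$, which does not depend on $z$. Since $(\gamma-1)/(\kappa-1)<\kappa^{-1/4}$, we can fix $z$ so large that
\begin{equation}\label{eq:prop}
v_m^b\le\kappa^{-1/4}v_m^a+1\qquad\text{for all }m.
\end{equation}

\subsection{The Lower Bound}

Let $m\in\mathcal G$. If $v_m^a\le\kappa^{1/4}$, then $u_m^b\le3$ by \eqref{eq:prop}. By \eqref{eq:goodrows}, row $m$ of frame (b) then costs at least
\begin{equation}
f\Big(\frac{\gamma\kappa}{12d}\Big)\ge\frac{d\gamma}{13}.
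\end{equation}
Otherwise, row $m$ of the frames (a) costs in total at least
\begin{equation}
d\nu\,f(4\kappa^{-1/4})\ge d\nu\Big(\frac{\log\kappa}{4}-\log4-1\Big)\ge\frac{d\gamma}{13}.
\end{equation}
Summing over $\mathcal G$ gives $O_2(\aPsi)\ge d^2\gamma/26$. With \eqref{eq:R2}, this is at least $(\sqrt\kappa/104)R_2^*$.

\end{document}
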